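# The Sharp Threshold for Consistent Causal Inference in High-Dimensional Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many observations are needed to recover the contemporaneous causal graph of a sparse Gaussian copula vector autoregression. Let the sparsity level grow like $n^{\eta_s}$ and let the smallest nonzero partial correlation decay like $n^{-\eta_c}$. Cordoni and Sancetta (2023) obtain consistency when $2\eta_c+3\eta_s<1$. We work in a larger class of models, in which lag coefficients may be arbitrarily small. The exact threshold in this class is $3\eta_c+2\eta_s=2$ for $\eta_c<1/3$, and $2\eta_c+\eta_s=1$ for $\eta_c>1/3$. Below it, a rank based procedure recovers the graph with error probability exponentially small in a power of $n$. Above it, no procedure is uniformly consistent in high dimension. The first branch of the threshold is caused by the dynamics: lag effects that are too weak to be detected can add up and cancel a contemporaneous edge.

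## 1 Introduction

Structural analysis of a vector autoregression (VAR) requires the causal relations among its innovations. With many variables, these relations must be learned from the same sample as the dynamics, which are a high dimensional nuisance parameter. The marginal distributions are a second nuisance parameter. This paper finds what the two cost in terms of sample size.

Our starting point is Cordoni and Sancetta (2023), henceforth CS. In their model, unknown monotone transformations of $K$ observed series follow a Gaussian VAR. They estimate the innovation covariance matrix from ranks and pass it to the PC algorithm. Suppose that the precision matrix of two consecutive latent observations has $s=O(n^{\eta_s})$ nonzero entries per row, and that the nonzero partial correlations of the innovations are at least $c\asymp n^{-\eta_c}$. Their main result, Theorem 8, gives consistency for the causal graph if
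$$2\eta_c+3\eta_s<1. \tag{1}$$
It also requires $K$ to be polynomial in $n$, and every nonzero entry of the precision matrix to be polynomially larger than $n^{-1/2}$.

We remove these two requirements and replace (1) by a sharp condition. Let $d\le s$ bound the number of nonzero entries per row in the precision matrix of the innovations. Our procedure succeeds as soon as
$$n\gtrsim\Big(\frac d{c^2}+\frac{s\sqrt d}{c}\Big)\ln(nK), \tag{2}$$
whereas (1) corresponds to $n\gg s^3/c^2$. If nothing is assumed about $d$, the resulting condition is
$$3\eta_c+2\eta_s<2\quad(\eta_c<1/3),\qquad\qquad 2\eta_c+\eta_s<1\quad(\eta_c>1/3). \tag{3}$$
When the relevant inequality is reversed and $K$ is large, every procedure fails. For example, at $\eta_c=1/5$, condition (1) allows $\eta_s<1/5$, while the true limit is $\eta_s=7/10$.

The first term in (2) is not specific to time series. We prove what is needed about it so that the characterization is complete. Our main contribution is to identify the second term as the cost of the dynamics, and to show that serial dependence and unknown marginals cost nothing further in the exponent.

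### 1.1 Relation to Other Work

For independent Gaussian data and a graph of degree $q$, Kalisch and Bühlmann (2007) prove consistency of the PC algorithm when $n$ is polynomially larger than $q/c^2$. Harris and Drton (2013) treat independent Gaussian copula data, where their bound needs $n\gtrsim q^2c^{-2}\ln K$ under bounded eigenvalues. Wang et al. (2024) and Gao et al. (2025) find the optimal order $c^{-2}\ln K$ for polytrees and polyforests. None of these papers conditions on a high dimensional past. For time series, Biswas and Mukherjee (2022) prove consistency of the PC algorithm under mixing, and Fan et al. (2023) study the transition matrix of the copula VAR. We know of no published improvement on (1) in the model of CS.

Ren et al. (2015) show that weak coefficients contribute an unavoidable $s\ln K/n$ to the error in one entry of a precision matrix. Chen et al. (2016) extend their estimator to models with covariates. Our lower bound builds on their idea of hiding weak coefficients. It adds the factor $\sqrt d$, using the sparse mixtures of Ingster (1997), and keeps all hypotheses strongly faithful.

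The procedure has several known ingredients. Truncated normal scores are from Liu et al. (2009). Zhao (2026) controls normal scores for independent data through a Lipschitz matching distance, and Lemma S.3 uses the same idea. The pilot estimator is CLIME (Cai et al., 2011). The bias correction is that of Janková and van de Geer (2017). Lemma S.5 adapts the masked covariance bounds of Levina and Vershynin (2012) and Chen et al. (2012) to dependent data. Summing entrywise bounds for the bias corrected estimator would lose a factor $d$. The calibration in Algorithm 3 is what reduces the factor on the bias to $\sqrt d$.

### 1.2 Outline of the Paper

Sections 2 and 3 describe the model and the target of estimation. Section 4 gives the algorithms. Section 5 states the assumptions and the results, with the threshold in Theorem 4. Section 6 concludes. Proofs are in the Supplementary Material.

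## 2 The Model

We observe $X_1,\dots,X_n\in\mathbb R^K$. For unknown increasing functions $f_k$, the variables $Z_{t,k}=f_k(X_{t,k})$ are standard normal and form a stationary solution of
$$Z_t=AZ_{t-1}+\varepsilon_t,\qquad \varepsilon_t\ \text{i.i.d. } N(0,\Sigma_\varepsilon). \tag{4}$$
Put $W_t=(Z_t',Z_{t-1}')'$, $\Sigma=\mathrm{Var}(W_t)$ and $\Theta=\Sigma^{-1}$, partitioned into $K\times K$ blocks. We only need the first $K$ rows of $\Theta$. With $J=(I,0)$, they satisfy
$$\Psi:=(\Theta_{11},\Theta_{12})=\Sigma_\varepsilon^{-1}(I,-A),\qquad \Psi\Sigma=J. \tag{5}$$

## 3 Identification

For $T\subseteq[K]\setminus\{k,l\}$, where $[K]=\{1,\dots,K\}$, let $\rho_{kl|T}$ be the partial correlation of $\varepsilon_{t,k}$ and $\varepsilon_{t,l}$ given $\varepsilon_{t,T}$. The innovations are faithful to a directed acyclic graph (DAG) if $\rho_{kl|T}=0$ exactly when $T$ d-separates $k$ and $l$.

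The DAG is then identified up to Markov equivalence. Its equivalence class is represented by a completed partially directed acyclic graph $G$, which is our target. If the PC algorithm is told correctly which $\rho_{kl|T}$ vanish, it returns $G$ (Meek, 1995, Spirtes et al., 2000).

Let $S$ be the support of $\Theta_{11}$, diagonal included, and let $S_k=\{l:(k,l)\in S\}$. Off the diagonal, $S$ is the moral graph.

## 4 Estimation Algorithms

For a matrix $P$, let $P_k$ be its $k$th row, written as a column, and let $(P)_S$ be $P$ with the entries outside $S$ set to zero. For a vector $u$, define
$$\|u\|=|u|_2+|u|_1/\sqrt s,\qquad |u|_{(s)}=\max_{|T|\le s}|u_T|_2 .$$
Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Set $n_0=\lfloor n/5\rfloor$ and $I_j=\{2jn_0+1,\dots,(2j+1)n_0\}$ for $j=0,1,2$. The inputs are $s$, $c$, tuning parameters $\lambda$ and $\tau$, and a constant $C_0$.

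**Algorithm 1 (Normal scores).** Let $z_0>0$ solve $\varphi(z_0)=\lambda^2z_0^3$. Let $\hat F_k$ be the empirical distribution function of $(X_{t,k})_{t\in I_0}$. Define $\hat Z_{t,k}$ as $\Phi^{-1}(\hat F_k(X_{t,k}))$ truncated to $[-z_0,z_0]$. For $j=1,2$, let $\hat\Sigma_j$ be the centered sample covariance matrix, with divisor $n_0$, of $(\hat Z_t',\hat Z_{t-1}')'$ over $t\in I_j$.

**Algorithm 2 (Moral graph).** For $k\in[K]$, let $\bar\Psi_k$ minimize $|\psi|_1$ subject to $|\hat\Sigma_1\psi-e_k|_\infty\le C_0\lambda$, where $e_k$ is the $k$th unit vector. For a $K\times2K$ matrix $P$, put
$$\mathcal D(P)=PJ'+JP'-P\hat\Sigma_2P'.$$
Let $\hat S$ be the set of positions at which $\mathcal D(\bar\Psi)$ exceeds $\tau$ in absolute value.

**Algorithm 3 (Innovation covariance matrix).** Choose, by a fixed rule, a $1/2$-net $\mathcal N_k$ of the unit vectors in $\mathbb R^K$ supported on $\hat S_k$, with at most $5^{|\hat S_k|}$ points. Let $\hat\Psi$ minimize the convex function
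$$\mathcal F(P)=\max_k\|P_k-\bar\Psi_k\|+\max_k\max_{a\in\mathcal N_k}\big|(P\hat\Sigma_1-J)'a\big|_{(s)} .$$
Set $\hat\Theta_{11}=(\mathcal D(\hat\Psi))_{\hat S}$ and $\hat\Sigma_\varepsilon=\hat\Theta_{11}^{-1}$.

**Algorithm 4 (Causal graph).** Compute partial correlations from $\hat\Sigma_\varepsilon$. Run the PC algorithm, declaring independence when $|\hat\rho_{kl|T}|\le c/2$. Call the output $\hat G$.

Ties are broken by a fixed measurable rule. If a step is undefined, the output is arbitrary. The second term of $\mathcal F$ imposes the moment condition (5) on linear combinations of neighbouring rows. This stops their errors from pointing in the same direction.

## 5 Asymptotic Analysis of the Algorithms

### 5.1 Additional Notation

The operator, Frobenius and entrywise maximum norms are $|\cdot|_{\rm op}$, $|\cdot|_F$ and $|\cdot|_\infty$. Large constants $C$, small constants $\kappa>0$ and the constants implicit in $\lesssim$ depend only on $M$ below, unless stated otherwise. They may change from line to line.

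### 5.2 Assumptions

**Assumption 1 (Model).** The data satisfy (4).

**Assumption 2 (Eigenvalues).** For a fixed $M\ge2$, $|A|_{\rm op}\le1-1/M$ and the eigenvalues of $\Sigma_\varepsilon$ lie in $[1/M,M]$.

**Assumption 3 (Sparsity).** Each row of $\Psi$ has at most $s$ nonzero entries. Each row of $\Theta_{11}$ has at most $d\le s$.

**Assumption 4 (Strong faithfulness).** The innovations are faithful to a DAG, and every nonzero $\rho_{kl|T}$ has absolute value at least $c\in(0,1)$.

Let $\mathcal P(K,s,d,c)$ be the class of laws satisfying these assumptions. Define the minimax error
$$\mathcal R_n=\inf_{\tilde G}\ \sup_{\mathcal P(K,s,d,c)}\Pr(\tilde G\ne G),$$
where the infimum is over all estimators.

### 5.3 Remarks on the Assumptions

**Assumptions 1 to 3.** These follow from the assumptions of CS, with $d=s$. As in their paper, $A$ may be dense. We do not restrict $\Theta_{22}$, the columns of $\Theta_{12}$, the $\ell_1$ norms of the rows of $\Theta$, or the smallest nonzero entry of $\Theta_{12}$.

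**Assumption 4.** This is the condition of Kalisch and Bühlmann (2007). It enters Theorem 8 of CS through the sequence $c_n$, which their proof takes from that paper. The condition is restrictive (Uhler et al., 2013). In particular, it limits $d$.

**Lemma 1.** *Under Assumptions 2 and 4, for every $\epsilon>0$, each row of $\Theta_{11}$ has at most $\min\{M^4c^{-2},\,C_\epsilon c^{-1-\epsilon}\}$ nonzero entries, where $C_\epsilon$ depends only on $M$ and $\epsilon$.*

### 5.4 Estimation of the Innovation Covariance Matrix

**Theorem 1.** *There are constants $C_0$ and $C$ with the following property. Let Assumptions 1 to 3 hold, and let $\theta$ be the smallest absolute value of a nonzero entry of $\Theta_{11}$. Suppose that*
$$\lambda\ge C\sqrt{\ln(nK)/n},\qquad ds\lambda^2\le1/C,\qquad C(\lambda+s\lambda^2)\le\tau\le\theta/2 .$$
*Then, with probability at least $1-\exp(-n\lambda^2/C)$, we have $\hat S=S$ and*
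$$|\hat\Sigma_\varepsilon-\Sigma_\varepsilon|_{\rm op}\le C\sqrt d\,(\lambda+s\lambda^2).$$

Under the assumptions of CS, which include $\eta_s<1/2$, the conditions can be met with $\lambda\asymp\sqrt{\ln n/n}$. The bound is then $O(\sqrt{d\ln n/n})$. Their Theorem 7 gives $s\sqrt{\ln K/n}$.

### 5.5 Estimation of the Causal Graph

Define $n_*=d/c^2+s\sqrt d/c$.

**Theorem 2.** *There are constants $C_1$ and $C$ with the following property. Let Assumptions 1 to 4 hold and let $n\ge Cn_*\ln(nK)$. With $\lambda^2=1/(C_1n_*)$ and $\tau=c/(2M)$,*
$$\Pr(\hat G\neq G)\le\exp\{-n/(Cn_*)\}.$$

By Lemma 1 we may take $d\le\min\{s,M^4/c^2\}$, which gives $n_*\lesssim s/c^2$. Hence $2\eta_c+\eta_s<1$ always suffices when $K$ is polynomial in $n$. The theorem also allows $\ln K$ to be of order $n/n_*$.

### 5.6 Lower Bounds

The next result shows that the second term in $n_*$ cannot be avoided.

**Theorem 3.** *Let $d\ge3$, $s\ge6$, $c\le\kappa$ and $K\ge\max\{s^4,C\}$. Put $d_*=\min\{d,1/c\}$. Then $\mathcal R_n\ge1/4$ whenever*
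$$n\le\kappa\,\frac sc\sqrt{(d_*+\ln K)\ln K}.$$

The first term is needed even when $A$ is known.

**Proposition 1.** *We have $\mathcal R_n\geq1/4$ in each of the following cases.*

1. *$K\ge C$, $d\ge2$, $c\le1/2$ and $n\le(\ln K)/(4c^2)$.*
2. *For some $\epsilon\in(0,1)$ and some integer $m\ge m_\epsilon$, where $m_\epsilon$ depends only on $\epsilon$, we have $2(m+2)\le\min\{d,K\}$, $c\le m^{-1-\epsilon}$ and $n\le m^{1-\epsilon}/c^2$.*

For fixed $d$, under the conditions of Theorem 3 and $c\ge1/K$, the upper and lower bounds agree up to constants. The minimax sample size is then of order $(c^{-2}+s/c)\ln K$.

### 5.7 The Threshold

**Theorem 4.** *Let $c\asymp n^{-\eta_c}$, $s\asymp n^{\eta_s}$ and $d\asymp n^{\eta_d}$, with $\eta_c>0$, $d\geq3$, $s\ge\max\{d,6\}$ and $\ln K=n^{o(1)}$. Define*
$$\eta=\min\{\eta_d,\eta_c\},\qquad \eta_*=\max\Big\{2\eta_c+\eta,\ \ \eta_c+\eta_s+\frac\eta2\Big\}.$$

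1. *If $\eta_*<1$, then for every $\epsilon>0$ Algorithms 1 to 4 can be tuned so that, for large $n$,*
$$\sup_{\mathcal P(K,s,d,c)}\Pr(\hat G\ne G)\le\exp(-n^{1-\eta_*-\epsilon}).$$
2. *If $\eta_*>1$ and $K\ge\max\{n,s^4\}$, then $\mathcal R_n\ge1/4$ for large $n$.*

Taking $d=s$ gives (3).

The laws used for Theorem 3 have very small lag coefficients, which CS exclude. Within their class, where $\eta_s<1/2$, the condition $\eta_*<1$ reduces to $2\eta_c+\min\{\eta_s,\eta_c\}<1$. For $\eta_c<1/2$ this is sharp in their class too, because the laws used for Point 2 of Proposition 1 satisfy their assumptions, with an $\ell_1$ bound of order $\sqrt s$.

## 6 Conclusion

The causal graph of a Gaussian copula VAR can be recovered without recovering its lag structure, and at sparsity levels well above $\sqrt n$. Up to subpolynomial factors, the dynamics cost $(s/c)\sqrt{\min\{d,1/c\}}$ observations.

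The results have limits. They concern a new first stage, and we make no claim about the estimator of CS outside (1). The tuning uses $s$, $c$ and $M$, and the program in Algorithm 3 has a size exponential in $d$. The boundary $\eta_*=1$, the subpolynomial factors for growing $d$, and the case $K<s^4$ remain open.

# Supplementary Material

## S.1 Proofs

Auxiliary notation is local to each proof. Sections S.1.2 to S.1.5 assume the conditions of Theorem 1.

### S.1.1 Proof of Lemma 1

The nonzero entries of $\Theta_{11}$ are at least $c/M$ in absolute value, and its rows have Euclidean norm at most $M$. This gives the first bound. For the second, we may therefore assume that $c$ is small.

Rescale $\Theta_{11}$ to a matrix $\Omega$ with unit diagonal. Its eigenvalues lie in $[1/\Lambda,\Lambda]$, where $\Lambda=M^2$. The quantity
$$\omega(k,l;T)=\Omega_{kl}-\Omega_{kT}\Omega_{TT}^{-1}\Omega_{Tl}$$
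is an entry of the precision matrix after the variables in $T$ are integrated out. By Assumption 4, it is zero or at least $c/\Lambda$ in absolute value.

Put $\delta=1/(6\Lambda^2)$ and $\ell=\ln(e/c)$. Cover $[c,1]$ by $O(\ell)$ bins $[t,(1+\delta)t)$ with $t\ge c$. A *star* of size $m$ and level $t$ is an index $v$ with a set $N$ of $m$ other indices such that all $|\Omega_{vw}|$, $w\in N$, lie in the bin starting at $t$. Necessarily $mt^2\le\Lambda^2$.

We claim that a star with $m\ge C/c$ yields a star of size $\gtrsim m/\ell$ and level $\lesssim\ell t/(cm)$. Change the signs of variables so that $\Omega_{vw}>0$ on $N$.

*Step 1.* All $\Omega_{lw}$ with $l,w\in N$ are nonzero. Otherwise $0<|\omega(l,w;\{v\})|\le4t^2<c/\Lambda$.

*Step 2.* Fix $l\in N$ and a bin starting at $u$. Let $T$ be the set of $w\in N\setminus\{l\}$ with $\Omega_{lw}$ in this bin. We show that $u|T|\lesssim t/c$. Since $t\ge c$, we may assume $u|T|>4\Lambda$.

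The vectors $x=\Omega_{Tv}$ and $y=\Omega_{Tl}$ are nearly constant, so
$$x'\Omega_{TT}^{-1}y\ge tu|T|(\Lambda^{-1}-3\delta\Lambda)>2t .$$
Thus $\omega(v,l;T)<0<\omega(v,l;\emptyset)$. Deleting $w$ from a set $U\subseteq T$ changes $\omega(v,l;U)$ by
$$(\Omega_{UU}^{-1}x_U)_w\,(\Omega_{UU}^{-1}y_U)_w\big/(\Omega_{UU}^{-1})_{ww}.$$
The denominator is at least one. By Cauchy–Schwarz, some $w\in U$ gives a change of at most $4\Lambda^2tu$ in absolute value. Delete such elements one at a time, starting from $T$. The last negative value is at least $-4\Lambda^2tu$, so $tu\gtrsim c$. As $u^2|T|\le\Lambda^2$, we get $u|T|\lesssim t/c$.

*Step 3.* Summing over bins, the positive entries in each row of $\Omega_{NN}$ add up to $O(\ell t/c)$. Since $\mathbf 1'\Omega_{NN}\mathbf 1\ge0$, some row of $\Omega_{NN}$ has $\ell_1$ norm $O(\ell t/c)$. Half of its off-diagonal entries are $O(\ell t/(cm))$, and they are nonzero by Step 1. The bin containing most of their absolute values gives the claimed star.

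Now suppose that a row has more than $c^{-1-\epsilon}$ nonzero entries. It contains a star of size $\gtrsim c^{-1-\epsilon}/\ell$. Apply the claim $\lceil3/\epsilon\rceil$ times. For small $c$, all sizes stay above $c^{-1-2\epsilon/3}$, so each application multiplies the level by at most $c^{\epsilon/2}$. The final level is below $c$, a contradiction. ∎

### S.1.2 Inequalities for the Latent Process

The matrix $(I-Az)^{-1}\Sigma_\varepsilon(I-Az)^{-*}$, $|z|=1$, has eigenvalues in $[1/(4M),M^3]$. By the spectral representation, so does the covariance matrix of any finite set of distinct variables $Z_{t,k}$. This includes $\Sigma$.

We use Theorem 1(i) of Chen et al. (2015). Let $\xi_1,\dots,\xi_m$ be jointly Gaussian centered vectors whose joint covariance matrix is at most $p\,\mathrm{diag}(\mathrm{Var}\,\xi_1,\dots,\mathrm{Var}\,\xi_m)$. Then, for nonnegative measurable $g_i$,
$$\mathbb E\prod_ig_i(\xi_i)\le\prod_i\big(\mathbb Eg_i(\xi_i)^p\big)^{1/p}. \tag{S.1}$$
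With $p=8M^4$, this applies to the coordinates of one $W_t$, and also to the vectors $W_t$ at different times.

**Lemma S.1.**

1. *Let $H_k=h_k(W_{t,k})-\mathbb Eh_k(W_{t,k})$, where $|h_k(z)|\le1+|z|$. For unit $u$ and $j\ge1$, $\mathrm{Var}(u'H)\lesssim\max_k\mathrm{Var}(H_k)$ and $\|u'H\|_{L^j}\lesssim\sqrt j$.*
2. *Let $Y_t=y(W_t)$ satisfy $\mathbb E|Y_t|^j\le vC^jj!$ for all $j\ge2$, and let $\bar Y$ be its mean over one block. Then $\mathrm{Var}(\bar Y)\lesssim v/n$. With probability at least $1-2e^{-x}$, $|\bar Y-\mathbb EY_t|\lesssim\sqrt{vx/n}+x/n$.*

**Proof.** For centered functions $U_i$ of $\xi_i$, (S.1) gives
$$\ln\mathbb Ee^{r\sum_i U_i}\le p^{-1}\sum_i\ln\mathbb Ee^{prU_i}.$$
Letting $r\to0$ gives $\mathrm{Var}(\sum_iU_i)\le p\sum_i\mathrm{Var}(U_i)$. In Point 1, the $H_k$ are uniformly sub-Gaussian, so the right side of the display is at most $Cr^2$. In Point 2, it is at most $Cnvr^2$ for $|r|\le\kappa$, and Chernoff's bound applies. ∎

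**Lemma S.2.** *The joint law of $(Z_t)_{t\in I_0}$, $(W_t)_{t\in I_1}$ and $(W_t)_{t\in I_2}$ is within total variation distance $e^{-n/C}$ of the product of the three marginal laws.*

**Proof.** By the Markov property, the Kullback–Leibler divergence is twice the mutual information of $Z_0$ and $Z_{n_0}$. With $\Gamma=\mathrm{Var}(Z_t)$, it equals
$$-\ln\det\big(I-\Gamma^{-1/2}A^{n_0}\Gamma(A')^{n_0}\Gamma^{-1/2}\big)\lesssim Ke^{-2n_0/M}.$$
Use Pinsker's inequality and $n\ge n\lambda^2\ge C\ln(nK)$. ∎

Until the end of the proof of Theorem 1, we treat the three blocks as independent.

### S.1.3 Lemmas on the Normal Scores

Almost surely, $X$ and $Z$ have the same ranks. Hence $\hat Z_{t,k}=g_k(Z_{t,k})$, where $g_k$ depends only on $(Z_{t,k})_{t\in I_0}$. Put $h_k(z)=g_k(z)-z$.

**Lemma S.3.** *With probability at least $1-K\exp(-n\lambda^2/C)$, for every $k$, $|h_k(z)|\le1+|z|$ for all $z$ and $\int h_k^2\varphi\lesssim\lambda^2$.*

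**Proof.** Drop the index $k$. Let $F$ be the empirical distribution function of the latent sample on $I_0$. Put $\psi=\Phi^{-1}\circ F$ and $R(y)=\inf\{z:\psi(z)\ge y\}$, so that $R(y)\le z$ if and only if $y\le\psi(z)$. By Fubini's theorem,
$$w^2:=\int(R(y)-y)^2\varphi(y)\,dy=2\int\!\!\int_{y\text{ between }z\text{ and }\psi(z)}|y-z|\varphi(y)\,dy\,dz. \tag{S.2}$$

In the inner integral, substitute $\Phi(y)=(1-u)\Phi(z)+uF(z)$. Concavity of $\varphi\circ\Phi^{-1}$ gives $\varphi(y)\ge(1-u)\varphi(z)$, and hence
$$|y-z|\le\frac{|F(z)-\Phi(z)|}{\varphi(z)}\ln\frac1{1-u}.$$
Therefore $w^2\le2\int(F-\Phi)^2/\varphi$, a bound of the type studied by Bobkov and Ledoux (2019).

By Lemma S.1, $\mathrm{Var}\,F(z)\lesssim\Phi(-|z|)/n\lesssim\varphi(z)/n$. So the part of the last integral over $|z|\le2\sqrt{\ln n}$ has mean $O(\sqrt{\ln n}/n)$. With probability at least $1-2/n$ the sample lies in that interval, and the remaining part is then $O(n^{-2})$. Thus the median of $w$ is at most $\lambda/4$. Moreover, $w$ is an $n_0^{-1/2}$-Lipschitz function of the sample, whose covariance matrix has norm at most $M^3$. Gaussian concentration gives $w\le\lambda/2$ with probability at least $1-\exp(-n\lambda^2/C)$.

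On this event, $|h(z)|\le1/z_0$ for $|z|\le z_0$. Indeed, if $g(z)>z+1/z_0$, then $R(y)\le z$ on $[z,z+1/z_0]\subseteq[-z_0,z_0]$. This would give $w^2\ge\varphi(z_0)/(3z_0^3)=\lambda^2/3$. The other sign is symmetric. By monotonicity and truncation,
$$|h(z)|\le1/z_0+(|z|-z_0)_+\quad\text{for all }z.$$
Since $z_0\ge1$, the first claim follows. The same bound gives $\int_{|z|>z_0}h^2\varphi\le10\varphi(z_0)/z_0^3=10\lambda^2$.

For $|z|\le z_0$, the point $g(z)$ lies between $z$ and $\psi(z)$, and $\varphi(z)\le e\varphi(y)$ for $y$ between $z$ and $g(z)$. So (S.2) gives $\int_{|z|\le z_0}h^2\varphi\le ew^2$. ∎

From now on we condition on block $I_0$ and assume the event of Lemma S.3. For $j=1,2$, write
$$E_j=\hat\Sigma_j-\Sigma=E_j^0+E_j^1,\qquad E_j^0=n_0^{-1}\sum_{t\in I_j}W_tW_t'-\Sigma.$$

**Lemma S.4.** *For fixed unit vectors $u,v$ and $1\le x\le n$, with probability at least $1-Ce^{-x}$,*
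$$|u'E_j^0v|\lesssim\sqrt{x/n},\qquad|u'E^1_jv|\lesssim\lambda+x/n.$$

**Proof.** The first bound follows from Lemma S.1. For the second, let $H_t$ be the centered vector of score errors and $V_t=W_t+H_t$. Then $E_j^1$ is the block mean of $W_tH_t'+H_tW_t'+H_tH_t'$, minus $\bar V\bar V'$.

Each of the first three terms contributes a product $\xi\xi'$ of sub-Gaussian variables with $\|\xi\|_{L^2}\lesssim\lambda$. Its mean is $O(\lambda)$, and
$$\mathbb E|\xi\xi'|^i\le\|\xi\|_{L^2}\|\xi^{i-1}(\xi')^i\|_{L^2}\le\lambda C^ii!.$$
By Lemma S.1, its block mean deviates by $O(\sqrt{\lambda x/n}+x/n)=O(\lambda+x/n)$. The same lemma gives $|u'\bar V|\,|v'\bar V|\lesssim x/n$. ∎

### S.1.4 A Lemma on Masked Covariance Matrices

**Lemma S.5.** *Let $Y_1,\dots,Y_{n_0}\in\mathbb R^K$ be centered and jointly Gaussian. Suppose that $\mathrm{Var}(\sum_ta_t'Y_t)\lesssim\sum_t|a_t|_2^2$ whenever all $a_t$ are supported on one set $S_k$. Then, with probability at least $1-\exp(-n\lambda^2)$,*
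$$\Big|n_0^{-1}\sum_t(Y_tY_t'-\mathbb EY_tY_t')_S\Big|_{\rm op}\lesssim\sqrt d\,\lambda .$$

**Proof.** Let $q=n\lambda^2$ and let $\tilde Y$ be an independent copy of $Y$. By Jensen's inequality, replacing $\mathbb EY_tY_t'$ by $\tilde Y_t\tilde Y_t'$ does not decrease the $L^q$ norm of the left side. Next replace $(Y,\tilde Y)$ by $(Y+\tilde Y,Y-\tilde Y)/\sqrt2$, which has the same law. The $L^q$ norm is then at most that of $2|N|_{\rm op}/n_0$, where $N=\sum_t(Y_t\tilde Y_t')_S$.

Let $R$ be the maximum of $\sum_t(a'Y_t)^2$ over unit vectors $a$ supported on some $S_k$. The set $S$ is symmetric and contains the diagonal. So, for unit $v$,
$$\mathbb E(|Nv|_2^2\mid Y)\lesssim\sum_k|v_{S_k}|_2^2\sum_tY_{t,k}^2\le dR,\qquad \mathbb E(|N'v|_2^2\mid Y)\lesssim\sum_l\sum_t(v_{S_l}'Y_{t,S_l})^2\le dR .$$

A centered Gaussian $K\times K$ matrix satisfies $\Pr(|N|_{\rm op}\ge x)\le2Ke^{-x^2/(2\sigma^2)}$, where $\sigma^2=\max\{|\mathbb ENN'|_{\rm op},|\mathbb EN'N|_{\rm op}\}$ (Tropp, 2012, Theorem 1.5). Since $q\ge\ln(2K)$, the $L^q$ norm of $|N|_{\rm op}$ given $Y$ is $O(\sqrt{dRq})$.

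Finally, $\sqrt R$ is the maximum of $\sum_tb_ta'Y_t$ over $a$ as above and unit $b\in\mathbb R^{n_0}$. Using $1/4$-nets, it is at most twice a maximum of $K9^{n_0+d}$ Gaussian variables with bounded variances. As $d,q\le n$, its $L^q$ norm is $O(\sqrt n)$. Markov's inequality completes the proof. ∎

### S.1.5 Proof of Theorem 1

Sort the entries of a vector $u$ by magnitude and split them into groups of size $s$. The Euclidean norms of the groups sum to at most $\|u\|$. Hence
$$|u'v|\le\|u\|\,|v|_{(s)}. \tag{S.3}$$

The $s$-sparse unit vectors in $\mathbb R^{2K}$ have a $1/4$-net, taken support by support, of size at most $(18K)^s\le\exp(sn\lambda^2)$. Apply Lemma S.4 with $x=2n\lambda^2$ and with $x=3sn\lambda^2$, and use $|\Psi|_{\rm op}\lesssim1$. Outside an event of probability $Ce^{-n\lambda^2}$,
$$|\Psi E_1|_\infty\le C_0\lambda,\qquad|E_1u|_{(s)}\lesssim\sqrt s\lambda\|u\|,\qquad|E_1\Psi'a|_{(s)}\lesssim\sqrt s\lambda \tag{S.4}$$
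for all $u$ and all $d$-sparse unit vectors $a$. The second bound extends from sparse to arbitrary $u$ by the splitting above. The first bound fixes $C_0$.

By (5), every $K\times 2K$ matrix $P$ satisfies
$$\mathcal D(P)-\Theta_{11}=-(P-\Psi)\Sigma(P-\Psi)'-PE_2P'. \tag{S.5}$$

*Step 1: the pilot estimator.* By (S.4), $\Psi_k$ is feasible in Algorithm 2. So $\delta=\bar\Psi_k-\Psi_k$ has at least half of its $\ell_1$ norm on the support of $\Psi_k$. Thus $|\delta|_1\le2\sqrt s|\delta|_2$ and $\|\delta\|\le3|\delta|_2$. By (S.3) and (S.4),
$$|\delta|_2^2\lesssim\delta'\Sigma\delta\le|\hat\Sigma_1\delta|_\infty|\delta|_1+|\delta'E_1\delta|\lesssim\sqrt s\lambda|\delta|_2+\sqrt s\lambda|\delta|_2^2 .$$
Since $s\lambda^2$ is small, $\|\bar\Psi_k-\Psi_k\|\lesssim\sqrt s\lambda$.

*Step 2: the support.* The rows of $\bar\Psi$ have bounded Euclidean norm and are independent of block $I_2$. Lemma S.4 and (S.5) give $|\mathcal D(\bar\Psi)-\Theta_{11}|_\infty\lesssim s\lambda^2+\lambda$, outside an event of probability $Ce^{-n\lambda^2}$. This error is below $\tau$, so $\hat S=S$.

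It therefore suffices to study Algorithm 3 with the deterministic set $S$ in place of $\hat S$. In that version, $\hat\Psi$ is independent of block $I_2$.

*Step 3: the bias.* Put $\Delta=\hat\Psi-\Psi$. Step 1 and (S.4) give $\mathcal F(\hat\Psi)\le\mathcal F(\Psi)\lesssim\sqrt s\lambda$. In particular, $\max_k\|\Delta_k\|\lesssim\sqrt s\lambda$.

Let $a$ be any unit vector supported on some $S_k$. The maximum of a seminorm over a sphere is at most twice its maximum over a $1/2$-net. Also $\hat\Sigma_1\Delta'a=(\hat\Psi\hat\Sigma_1-J)'a-E_1\Psi'a$. Hence $|\hat\Sigma_1\Delta'a|_{(s)}\lesssim\sqrt s\lambda$. Moreover,
$$\|\Delta'a\|\le|a|_1\max_l\|\Delta_l\|\lesssim\sqrt{ds}\,\lambda\lesssim1. \tag{S.6}$$
So (S.4) allows us to replace $\hat\Sigma_1$ by $\Sigma$, giving $|\Sigma\Delta'a|_{(s)}\lesssim\sqrt s\lambda$. By (S.3),
$$|\Delta_k'\Sigma\Delta'a|\lesssim s\lambda^2.$$
Thus every row of $(\Delta\Sigma\Delta')_S$ has Euclidean norm $O(s\lambda^2)$ and $\ell_1$ norm $O(\sqrt d\,s\lambda^2)$. The matrix is symmetric, so its operator norm is $O(\sqrt d\,s\lambda^2)$.

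*Step 4: the noise.* Condition also on block $I_1$. By (S.6), $|\hat\Psi'a|_2\lesssim1$ for the vectors $a$ of Step 3. Hence Lemma S.5 applies to $Y_t=\hat\Psi W_t$, $t\in I_2$, and gives $|(\hat\Psi E_2^0\hat\Psi')_S|_{\rm op}\lesssim\sqrt d\lambda$.

Next apply Lemma S.4 to the pairs $\hat\Psi_k$ and $\hat\Psi'a$, $a\in\mathcal N_k$, with $x=2dn\lambda^2$. Outside an event of probability $Ce^{-n\lambda^2}$, every row of $(\hat\Psi E_2^1\hat\Psi')_S$ has Euclidean norm $O(\lambda+d\lambda^2)$. As in Step 3, its operator norm is $O(\sqrt d(\lambda+d\lambda^2))$.

By (S.5) and $d\le s$,
$$|\hat\Theta_{11}-\Theta_{11}|_{\rm op}\lesssim\sqrt d(\lambda+s\lambda^2).$$
The right side is small because $ds\lambda^2$ is small. Inversion therefore preserves the bound. The exceptional probabilities, including those of Lemmas S.2 and S.3, sum to at most $\exp(-n\lambda^2/C)$. ∎

### S.1.6 Proof of Theorem 2

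Assumption 4 gives $\theta\ge c/M=2\tau$. The choice of $\lambda$ gives $\sqrt d(\lambda+s\lambda^2)\le2c/\sqrt{C_1}$. Let $d_0\le d$ be the actual maximal number of nonzero entries in a row of $\Theta_{11}$. By Lemma 1,
$$d_0s\lambda^2\le(M^2/c)\sqrt d\,s\lambda^2\le M^2/C_1.$$
So Theorem 1 applies with $d_0$, if $C_1$ and then $C$ are chosen large. On its event, $|\hat\Sigma_\varepsilon-\Sigma_\varepsilon|_{\rm op}\lesssim c/\sqrt{C_1}$.

We have $\rho_{kl|T}=-\Omega_{kl}/\sqrt{\Omega_{kk}\Omega_{ll}}$, where $\Omega$ is the inverse of the principal submatrix of $\Sigma_\varepsilon$ on $T\cup\{k,l\}$. All such submatrices have eigenvalues in $[1/M,M]$. Hence
$$\max_{k,l,T}|\hat\rho_{kl|T}-\rho_{kl|T}|\le C|\hat\Sigma_\varepsilon-\Sigma_\varepsilon|_{\rm op}<c/2 .$$
Every decision in Algorithm 4 is then correct, and $\hat G=G$. ∎

### S.1.7 Proof of Theorem 3

We use a standard identity. Let $\phi_U$ be the centered Gaussian density with covariance $\begin{pmatrix}I&U\\U'&I\end{pmatrix}$. If $|U|_{\rm op},|\tilde U|_{\rm op}\le1/2$ and $F=U\tilde U'$, Gaussian integration and the series for the logarithm give
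$$\int\phi_U\phi_{\tilde U}/\phi_0=\det(I-F)^{-1}\le\exp(\mathrm{tr}F+|F|_F^2). \tag{S.7}$$

*Step 1: parameters.* Let $\zeta=1/100$, and let $\kappa_1$ be a sufficiently small absolute constant. Put
$$m_0=\lfloor\min\{d-2,\ s/2-2,\ \kappa_1/c\}\rfloor\asymp d_*,\qquad s_0=\lfloor s/4\rfloor .$$
If $m_0\le\ln K$, set $r=q=1$. Otherwise set $r=\lfloor\sqrt{m_0\ln K}/10\rfloor$ and $q=\lfloor m_0/r\rfloor$, so that $r/q\le(\ln K)/50$. Define
$$m=rq,\qquad p=qs_0,\qquad\gamma^2=\frac{4c}{\zeta^2s_0r}.$$
Then $mc\le\kappa_1$. For large $K$, $p\le s^{3/2}\le K^{3/8}$.

Take the $f_k$ to be the identity and write $Z_t=(Y_t',\xi_t')'$. Here $Y_t$ is indexed by $\{1,2\}\cup V$ with $|V|=m$, and the $\xi_t$ are i.i.d. $N(0,I)$.

*Step 2: a set of covariance matrices.* Let $w_1=w_2=1$ and $w_k=m^{-1/2}$ for $k\in V$. Define $\|Q\|_w=\max_{k,l}|Q_{kl}|/(w_kw_l)$. Since $|w|_2^2=3$, we have $\|Q\tilde Q\|_w\le3\|Q\|_w\|\tilde Q\|_w$ and $|Q|_{\rm op}\le3\|Q\|_w$.

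Let $\Sigma_0$ have unit diagonal, zero entries at $(1,2)$ and $(2,1)$, and all other entries $\zeta w_kw_l$. Let $\mathcal B$ be the set of symmetric matrices within $\|\cdot\|_w$-distance $\zeta/2$ of $\Sigma_0$. For $I+Q\in\mathcal B$, the partial covariances are
$$\mathrm{cov}(k,l\mid T)=Q_{kl}-\sum_{j\ge0}(-1)^jQ_{kT}Q_{TT}^jQ_{Tl}. \tag{S.8}$$
The $j$th summand is at most $w_kw_l(3\zeta/2)^{j+2}|w_T|_2^{2j+2}$ in absolute value. For the pair $\{1,2\}$, the summand $j=0$ is at least $\zeta^2|T|/(4m)$. Consequently
$$\mathrm{cov}(k,l\mid T)\ge\frac{\zeta}{4m}\ \text{ if }\{k,l\}\ne\{1,2\},\qquad\mathrm{cov}(1,2\mid T)\le Q_{12}-\frac{\zeta^2|T|}{8m}. \tag{S.9}$$

*Step 3: the null law.* Let $A=0$ and $\Sigma_\varepsilon=\mathrm{diag}(\Sigma_0,I)$. By (S.9), the only vanishing partial correlation within $Y_t$ is $\rho_{12|\emptyset}$. The others are at least $\zeta^2/(8m)\ge c$ in absolute value. The law is faithful to a DAG that is complete on $V$, has $1\to k\leftarrow2$ for all $k\in V$, and has no other edges. It belongs to $\mathcal P(K,s,d,c)$.

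*Step 4: the alternatives.* Split $V$ into $r$ groups of size $q$. Among the coordinates of $\xi_t$, choose $p$ disjoint sets, each of size at least $K/(2p)$.

Draw a matrix $B$, with rows indexed like $Y_t$ and columns like $\xi_t$, as follows. Pick one column uniformly from each of the $p$ sets. In each picked column, put $\gamma$ in one uniformly chosen row of each group. All choices are independent and all other entries are zero.

Let $\mathcal E$ be the event that no row has more than $2s_0$ nonzero entries. It is certain if $q=1$. Otherwise $s>\ln K$, and Chernoff's bound gives $\Pr(\mathcal E^c)\le me^{-s_0/3}\to0$ as $K\to\infty$. We condition on $\mathcal E$. Then
$$\|BB'\|_w\le2s_0m\gamma^2\le8\kappa_1/\zeta^2,\qquad|B|_{\rm op}^2\le2s_0r\gamma^2=8c/\zeta^2. \tag{S.10}$$

For small $\kappa_1$, the map $\Xi\mapsto\Sigma_0-\Xi BB'\Xi$ is a contraction of $\mathcal B$ into itself. Let $\Sigma_B$ be its fixed point, and define
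$$Y_t=\Sigma_BB\xi_{t-1}+e_t,\qquad e_t\ \text{i.i.d. }N(0,\Sigma_B),\ \text{independent of }\xi .$$
Then $\mathrm{Var}(Y_t)=\Sigma_0$ and $|A|_{\rm op}^2=|\Sigma_0-\Sigma_B|_{\rm op}\le3\zeta/2$. The only nonzero block of $\Theta_{12}$ is $-B$. Rows of $\Psi$ therefore have at most $m+2+2s_0\le s$ nonzero entries, and Assumptions 1 to 3 hold.

In each picked column, rows 1 and 2 of $\Sigma_BB$ have entries at least $r\gamma\zeta/(2\sqrt m)$. So
$$(\Sigma_B)_{12}\le-\frac{pr^2\gamma^2\zeta^2}{4m}=-c .$$
Conditional variances are at most one. By (S.9), Assumption 4 holds with a complete DAG on $\{1,2\}\cup V$. Every alternative thus has an edge between 1 and 2, which the null law lacks.

*Step 5: the distance.* Under all these laws, the pairs $(Y_t,\xi_{t-1})$, $t=1,\dots,n+1$, are i.i.d. and determine the sample.

Let $B$ and $\tilde B$ be independent draws in $\mathcal E$. Let $\mathcal I\subseteq[p]$ index the sets in which they pick the same column. Let $O_i$ be the number of rows shared by their $i$th picked columns. Apply (S.7) with $U=\Sigma_0^{-1/2}\Sigma_BB$. Since $\|\Sigma_{\tilde B}\Sigma_0^{-1}\Sigma_B-I\|_w\le1$ and $r^2/m=r/q$,
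$$\mathrm{tr}F\le\gamma^2\sum_{i\in\mathcal I}(O_i+r/q).$$
By (S.10) and $cq\le\kappa_1$,
$$|F|_F^2\le4|B\tilde B'|_F^2\le4|B|_{\rm op}^2\,r\gamma^2|\mathcal I|\le\gamma^2|\mathcal I|\,r/q .$$

Without the conditioning on $\mathcal E$, the events $\{i\in\mathcal I\}$ and the variables $O_i$ are all independent. Also $\Pr(i\in\mathcal I)\le2p/K$ and $O_i\sim\mathrm{Bin}(r,1/q)$. Put $x=(n+1)\gamma^2$. The chi-square divergence of the mixture of alternatives from the null law satisfies
$$1+\chi^2\le\Pr(\mathcal E)^{-2}\Big(1+\frac{2p}K\,\mathbb Ee^{x(O_1+2r/q)}\Big)^p .$$

The bound on $n$, with $\kappa$ small, gives $x\le(\ln K)/18$ when $m_0\le\ln K$, and $x\le1$ otherwise. The expectation is at most $e^{3x}$ in the first case and at most $e^{4r/q}$ in the second. Both are at most $K^{1/6}$. Hence
$$1+\chi^2\le\Pr(\mathcal E)^{-2}\exp(2K^{-1/12})\to1 .$$
For large $K$ the total variation distance is at most $1/2$. Every estimator then errs with probability at least $1/4$ under the null law or under some alternative. ∎

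### S.1.8 Proof of Proposition 1

**Proof of Point 1.** This argument is standard. Take $A=0$. Compare $\Sigma_\varepsilon=I$ with the uniform mixture of the laws in which one pair $(2j-1,2j)$ has correlation $c$. By the equality in (S.7),
$$\chi^2=\{(1-c^2)^{-n}-1\}/\lfloor K/2\rfloor\le\sqrt K/\lfloor K/2\rfloor\to0.$$

**Proof of Point 2.** We construct exponentially many nearby laws, each with a different separating set for one pair of variables.

*Step 1: a graph.* By Gallager (1963, Chapter 2), for every large multiple $p$ of 3 there is a binary code with these properties. It has length $2p$ and minimum distance at least $\kappa p$. It is defined by $p$ parity checks on six bits each, and every bit is in three checks. In particular it has at least $2^p$ words.

Following Feige et al. (1996), form a graph whose vertices are the pairs consisting of a check and a satisfying assignment of its bits. Write $u\sim v$ if $u$ and $v$ disagree on a bit. The graph has bounded degree and is partitioned into $p$ cliques of size 32. Its independent sets of size $p$ correspond to the codewords, and we call them codewords too. Two of them differ in $\gtrsim p$ vertices.

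Let $V$ consist of a left and a right copy of the vertex set. Replace $m$ by the largest admissible value of $|V|=64p$ not exceeding it. This affects the hypotheses only by constant factors. Fix an integer $\nu\ge4$ with $5/(\nu-3/2)\le\epsilon$, and put
$$\zeta=m^{-1/(\nu-3/2)},\qquad\delta=\zeta^{3/2},\qquad\beta=\zeta^{\nu+1/2},\qquad\alpha^2=\zeta^{\nu+1}.$$
Then $\beta m=\zeta^2$, $\alpha^2m=\zeta^{5/2}$, $c=o(\alpha^2\zeta)$ and $nc^2\lesssim m\zeta^5$. Limits are taken as $m\to\infty$, and constants may depend on $\nu$.

Let $N$ be the symmetric matrix on $V$ whose entry between the left copy of $u$ and the right copy of $v$ is $-1$ if $u=v$ and $1$ if $u\sim v$. Its other entries are zero. Set
$$Q=\zeta N+\beta\mathbf 1\mathbf 1',\qquad a=\mathbf 1_L+\delta\mathbf 1_R,\qquad b=\mathbf 1_R+\delta\mathbf 1_L,\qquad g(T)=a_T'(I+Q_{TT})^{-1}b_T ,$$
where $\mathbf 1_L$ and $\mathbf 1_R$ indicate the two copies. For $T\subseteq V$, let $T_L$ and $T_R$ be the vertex sets of its two parts. For a vertex set $U$, let $\bar U\subseteq V$ consist of both copies of $U$.

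*Step 2: $g$ is maximized at the codewords.* Let $e(T)$ count the pairs $(u,v)\in T_L\times T_R$ with $u\sim v$, and put $q(T)=|T_L\cap T_R|-e(T)$. The absolute row sums of $Q$ are $O(\zeta)$. Expanding the inverse gives
$$g(T)=\zeta q(T)+r(T),$$
where $r(T)$ changes by $O(\delta)$ when one element is added to $T$. Indeed, the term of order zero is $\delta|T|$. The term of order one, less $\zeta q(T)$, changes by $O(\zeta^2)$. The term of order $j\ge2$ changes by at most $(j+1)(C\zeta)^j$.

If $U$ is independent, $r(\bar U)$ depends only on $|U|$, by symmetry. So $g(\bar U)$ takes a common value $g_*$ on the codewords.

Given $T$, let $U$ be a largest independent subset of $T_L\cap T_R$. Edges within $T_L\cap T_R$ are counted twice in $e(T)$. Hence
$$p-q(T)\ge p-|U|+e(T)/2.$$
An element of $T\setminus\bar U$ either lies in a clique missed by $U$ or forms, with an element of $\bar U$, a pair counted in $e(T)$. Thus $|T\setminus\bar U|\lesssim p-q(T)$. Compare $r$ at $T$, at $\bar U$, at both copies of $|U|$ vertices of a codeword, and at the full codeword. This gives
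$$g_*-g(T)\ge(\zeta-C\delta)(p-q(T)).$$
The right side is at least $\zeta/2$ unless $T$ is $\bar U$ for a codeword $U$.

*Step 3: breaking the tie.* Let $t=C_2c/(\alpha^2\zeta p)$, with $C_2$ a large constant, so that $tp=o(1)$. For a codeword $U$, let $a^U$ be $a$ with $t$ added on the left copy of $U$. Define $g_U$ like $g$, with $a^U$ in place of $a$.

The left coordinates of $(I+Q_{TT})^{-1}b_T$ are $O(\zeta)$ for all $T$. When $T$ comes from a codeword, they equal a common value $y_*=\zeta(1+o(1))$. So $g_U(\bar U)=g_*+tpy_*$. At any other codeword, $g_U$ is smaller by $\gtrsim tp\zeta$. At any remaining set, it is smaller by at least $\zeta/2-o(\zeta)$. Therefore
$$g_U(\bar U)-g_U(T)\ge c/\alpha^2\qquad\text{for all }T\ne\bar U. \tag{S.11}$$

Define $\Sigma^U$ on $\{1,2\}\cup V$ by $\Sigma^U_{11}=\Sigma^U_{22}=1$ and
$$\Sigma^U_{VV}=I+Q,\qquad\Sigma^U_{V1}=\alpha a^U,\qquad\Sigma^U_{V2}=\alpha b,\qquad\Sigma^U_{12}=\alpha^2(g_*+tpy_*).$$
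Its eigenvalues are $1+o(1)$. By (S.11), $\rho_{12|T}$ is zero for $T=\bar U$ and at least $c$ otherwise.

*Step 4: the other partial correlations.* Let $T\subseteq V$ and $k,l\in V\setminus T$. The expansion (S.8) gives
$$\mathrm{cov}(k,l\mid T)=\sum_{j\ge1}z_j\zeta^j+\beta(1+O(\zeta)),$$
with integers $|z_j|\le C^j$. The sum is at least $\zeta^\nu/2$ in absolute value if some $z_j$ with $j\le\nu$ is nonzero. Otherwise it is $O(\zeta^{\nu+1})$. In both cases $|\mathrm{cov}(k,l\mid T)|\ge\beta/2$. Conditioning also on 1, on 2 or on both changes it by $O(\alpha^2)=o(\beta)$.

Similarly, $\mathrm{cov}(1,k\mid T)=\alpha(a_k+z\zeta+O(\zeta^2))$ for a bounded integer $z$. As $a_k\in\{1,\delta\}$, its absolute value is at least $\alpha\delta/2$. Conditioning also on 2 changes it by $O(\alpha^3m)=o(\alpha\delta)$. The pairs $(2,k)$ are treated in the same way. All these partial correlations exceed $c$ in absolute value.

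So $\Sigma^U$ satisfies Assumption 4. Its DAG orders $\bar U$ first, then 1 and 2, then the rest, and contains every edge except the one between 1 and 2. Different codewords give different equivalence classes.

*Step 5: Fano's inequality.* Standardize $\Sigma^U$, which uses the same scaling for every $U$, and pad it with an identity matrix. Take $A=I/2$ and $\Sigma_\varepsilon=\frac34\Sigma^U$. These laws are in $\mathcal P(K,s,d,c)$.

The sample is a known invertible function of $n$ independent $N(0,\Sigma^U)$ vectors. The Kullback–Leibler divergence between two of the laws is therefore at most
$$Cn|\Sigma^U-\Sigma^{\tilde U}|_F^2\lesssim n\alpha^2t^2p\lesssim nc^2\zeta^{-9/2}=o(p).$$
There are at least $2^p$ hypotheses, so Fano's inequality gives $\mathcal R_n\ge1-o(1)$. ∎

### S.1.9 Proof of Theorem 4

For Point 1, Lemma 1 allows us to replace $d$ by $\min\{d,C_{\epsilon'}c^{-1-\epsilon'}\}$ for any $\epsilon'>0$. Then $n_*=O(n^{\eta_*+\epsilon'\eta_c})$. Apply Theorem 2 with $\epsilon'$ small.

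For Point 2, there are three cases.

* If $\eta_c+\eta_s+\eta/2>1$, apply Theorem 3, noting that $d_*\asymp n^\eta$.
* If $2\eta_c+\eta>1$ and $\eta=0$, apply Point 1 of Proposition 1.
* If $2\eta_c+\eta>1$ and $\eta>0$, apply Point 2 of Proposition 1 with $m=\lfloor n^{\eta/(1+2\epsilon)}\rfloor$ and $\epsilon$ small. ∎
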